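# Field Estimation using Brownian Robotic Swarms: Order-Optimal Time and Energy through Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field methods can steer a robotic swarm to the places where the estimate of a spatial field is still inadequate. We ask how much time and energy such a mission must take. The robots move as controlled Brownian motions in a cube, possibly under a speed limit, and periodically measure a static field of known smoothness in Gaussian noise. The required accuracy may depend on the unknown field, as it does when a pollution contour is mapped. We assume fine tolerances, high confidence, and mild conditions on the speed limit and the sampling period. The least expected cost is then a weighted sum of capacities of the regions where each accuracy level is required. This holds for every interior field of the model class, up to a hardware-independent factor and additive terms linear in the number of robots. The lower bound covers all centralized strategies. The upper bound is attained by a convex program for the reference density and a tracking law that needs no density estimate. For a regular contour, we evaluate the cost in closed form.

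## I. Introduction

This paper concerns the time and energy that a swarm of noisy robots needs to reconstruct an unknown spatial field. The question comes from environmental monitoring, where the required accuracy is rarely uniform. A pollution map, for instance, must be precise near the legal threshold, and only the measurements reveal where that threshold is reached.

In the mean-field approach, robots obey stochastic differential equations and one controls their probability density [1]–[3]. Zheng and Lin [4] combined this approach with regression. Their predictive variance generates a target density, an optimization problem turns it into a reference model, and a feedback law tracks that model. They proved that the tracking error is input-to-state stable with respect to density estimation errors. The purpose of the design was efficient reconstruction under physical constraints, but the cost of reconstruction was not bounded from either side.

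The difficulty is that diffusion keeps undoing the deployment. The swarm pays continually to remain concentrated, and the price depends on the shape of the region it occupies.

This leads us to measure regions by a capacity, built from the entropy that diffusion dissipates in half a sampling period. For a field of smoothness $s$ in $d$ dimensions, we show that the optimal time-plus-energy cost has the order

$$
\tau^2\log(1/\alpha)\sum_{j\ge0}2^{j(2s+d)}\operatorname{Cap}(A_j).
$$

Here $\tau^2$ is the measurement variance, $\alpha$ is the failure probability, and $A_j$ is a neighborhood of the set where accuracy $2^{-js}$ is required. The result holds on a cube, for each interior field of the model class, up to additive terms linear in the swarm size. Its main restrictions are that $\alpha$ is at most the smallest tolerance, and that the tolerance is finer than what one robot obtains by averaging during one crossing of the domain. Assumption 2 lists all conditions on the parameters.

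Related questions have been studied for other motion models. For sensors that can be placed at will, minimax rates for boundary estimation appear in [5]. Function-dependent bounds in terms of packing numbers and volumes appear in [6] for level sets and in [7], [8] for certified optimization. Travel costs of deterministic sensors are considered in [9], [10]. The tours in [11], [12] meet a target on the Gaussian process variance, which does not depend on the measured values. In [13], Brownian capacity governs the time that one uncontrolled path needs to visit small targets. To our knowledge, no matching bounds have been published for controlled noisy robots whose target region must be learned.

Our contribution has three parts. First, we give a deployment algorithm with an accuracy and cost guarantee for any finite number of robots. Second, we prove the matching lower bound for every strategy. Third, we show that motion noise changes the value of adaptive sampling. Under a fixed speed limit, adaptation cannot improve the exponent of uniform sampling. Without a speed limit, the better exponent for contour mapping can be lost over a range of accuracies and then regained, up to a logarithm.

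Section II collects the tools and Section III states the problem. Section IV presents the algorithm and proves both bounds. Section V evaluates them in two cases.

## II. Preliminaries

### A. Notation

Let $\Omega=[0,1]^d$ and $A^r=\{x\in\Omega:\operatorname{dist}(x,A)\le r\}$. We identify a function on $\Omega$ with its extension to $\mathbb R^d$ that is even and 2-periodic in each coordinate. For any 2-periodic $u$, the symbol $\int u$ denotes its mean over a period. For an extension, this is the integral over $\Omega$. Convolutions are taken over $\mathbb R^d$.

A positive function is *$a$-log-Lipschitz* if its logarithm is $a$-Lipschitz. Convolution with a probability density preserves this property. Let $e_r$ be the probability density proportional to $e^{-|z|/r}$. Then $e_r*u$ is $(1/r)$-log-Lipschitz for every nonzero integrable $u\ge0$, and

$$
e_r\le 2^d e_{r'}\quad\text{if } r\le r'\le 2r. \tag{1}
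$$

Fix a diffusion coefficient $\sigma>0$ and a sampling period $\delta>0$. Let $g_t$ be the centered Gaussian density with variance $2\sigma t$ in each coordinate. Then $S_tu=g_t*u$ is the Neumann heat semigroup, and $|\nabla S_tu|\le S_t|\nabla u|$. We write $S=S_{\delta/2}$ and $g=g_{\delta/2}$.

The kernel $G_t$ of $S_t$ on $\Omega$ satisfies

$$
|\nabla_y\log G_t(x,y)|\le\frac{\sqrt d}{2\sigma t},\qquad \frac{\max G_t}{\min G_t}\le e^{d/(4\sigma t)}. \tag{2}
$$

Indeed, $G_t=\prod_l[\vartheta(x_l-y_l)+\vartheta(x_l+y_l)]$, where $\vartheta$ is the periodized one-dimensional Gaussian. On $[0,1]$, $\vartheta$ decreases, while $\vartheta(z)e^{z^2/(4\sigma t)}$ is a sum of hyperbolic cosines and increases. Hence $0\le-\vartheta'/\vartheta\le z/(2\sigma t)$ there, which gives (2).

### B. Entropy dissipation

Let $H(\mu)=\int\mu\log\mu$ and $I(\mu)=\int|\nabla\mu|^2/\mu$. For nonzero $\mu\ge0$ with $H(\mu)<\infty$, define

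$$
\Psi(\mu)=H(\mu)-H(S\mu).
$$

We also use $D(a,b)=a\log(a/b)-a+b$, which is nonnegative, jointly convex and homogeneous of degree one.

**Lemma 1.** *For every positive continuous periodic $b$,*

$$
\Psi(\mu)\le\int_{\mathbb R^d}g(z)\Big[\int D\big(\mu(\cdot+z),b\big)\Big]dz, \tag{3}
$$

*with equality for $b=S\mu$. The functional $\Psi$ is nonnegative, convex and homogeneous of degree one. It does not increase under convolution with a radial probability density. For integers $k\ge1$,*

$$
H(\mu)-H(S_{k\delta}\mu)\le 2k\Psi(\mu). \tag{4}
$$

*If $\mu$ is bounded and bounded away from zero, then*

$$
\tfrac12\sigma\delta\, I(S_\delta\mu)\le\Psi(\mu)\le\tfrac12\sigma\delta\, I(\mu). \tag{5}
$$

*Proof.* The right side of (3) equals $\Psi(\mu)+\int D(S\mu,b)$. The equality case and Jensen's inequality give the stated properties of $\Psi$. The left side of (4) is $\sum_{l=0}^{2k-1}\Psi(S^l\mu)$. Finally, $\Psi(\mu)=\sigma\int_0^{\delta/2}I(S_t\mu)\,dt$, and $I(S_t\mu)$ is nonincreasing in $t$ by the Cauchy–Schwarz inequality. ∎

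### C. Steering a diffusion

Consider $dX=v\,dt+\sqrt{2\sigma}\,dW$ with normal reflection in $\Omega$. For functions with a smooth even periodic extension, Itô's formula has no boundary term. The next lemma is Doob's transform, whose control interpretation is developed in [14], [15].

**Lemma 2.** *Let $u$ be $a$-log-Lipschitz, let $X(0)=x_0$, and apply*

$$
v(x,t)=2\sigma\nabla\log S_{\theta-t}u(x),\qquad 0\le t<\theta. \tag{6}
$$

*Then $|v|\le2\sigma a$, the density of $X(\theta)$ is $G_\theta(x_0,\cdot)\,u/S_\theta u(x_0)$, and*

$$
\mathbb E\int_0^\theta|v|^2dt=4\sigma\big[\mathbb E\log u(X(\theta))-\log S_\theta u(x_0)\big].
$$

*Proof.* The speed bound holds because $S_{\theta-t}u$ is $a$-log-Lipschitz. Under zero control, $S_{\theta-t}u(X(t))/S_\theta u(x_0)$ is a bounded positive martingale, and it is the Girsanov density of the drift (6). This gives the law of $X(\theta)$. Under (6), the logarithm of this process has drift $|v|^2/(4\sigma)$, which gives the energy. ∎

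In particular, for a probability density $p$, the choice $u=p$ carries the law $S_\theta p$ to the law $p$ with energy $4\sigma[H(p)-H(S_\theta p)]$.

## III. Problem Formulation

There are $n\ge1$ robots with dynamics

$$
dX_i=v_i\,dt+\sqrt{2\sigma}\,dW_i,\qquad |v_i|\le\bar v\le\infty,
$$

normally reflected in $\Omega$. The Wiener processes are independent of each other and of the initial positions. Each initial position has a density bounded by $P_0$. At time $k\delta$, $k\ge1$, robot $i$ measures $f(X_i(k\delta))$ with independent $\mathcal N(0,\tau^2)$ noise. The unknown field $f$ belongs to a known class $\mathcal F$ of continuous functions.

**Assumption 1.** There are $s,L>0$ and an integer $m$ such that, on every cube of side $h$ in $\Omega$, every $f\in\mathcal F$ is uniformly within $Lh^s$ of a polynomial of degree at most $m$.

The required accuracy is given by a continuous function $\eta:\Omega\times\mathbb R\to[\epsilon,\bar\eta]$, where $0<\epsilon\le\bar\eta\le1$. It is $\frac12$-Lipschitz in its second argument, and we set $\eta_f(x)=\eta(x,f(x))$. This covers uniform accuracy, spatial priorities, relative accuracy and contour mapping.

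We call $f\in\mathcal F$ *interior* if, for each $y\in\Omega$ and $0<\zeta\le5\bar\eta$, some $f'\in\mathcal F$ satisfies

$$
f'(y)=f(y)+\zeta,\qquad |f'-f|\le\zeta\,\mathbf 1_{B(y,L\zeta^{1/s})}. \tag{7}
$$

Two examples of $\mathcal F$ are the unit balls of the Hölder space $C^s$ and of the Sobolev space $H^{s+d/2}$. The latter space is the one associated with Gaussian process regression with a Matérn kernel. Assumption 1 follows from Taylor's theorem and the Bramble–Hilbert lemma, respectively. If $L$ is large enough and $5\bar\eta\le L^{-s}$, adding a rescaled smooth bump shows that every field of norm at most $1/2$ is interior.

A *strategy* consists of the velocities, a stopping index $K\ge1$ and an estimate $\bar f$. These may be any measurable nonanticipative functions of all initial positions, Wiener processes and measurements, and of an independent random seed. We denote the resulting filtration by $\mathcal G_t$.

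A strategy is *valid* if, for every $f\in\mathcal F$, with probability at least $1-\alpha$ it stops and $|\bar f-f|\le\eta_f$ throughout $\Omega$. Its cost is

$$
J(f)=\mathbb E_f\sum_{i=1}^n\int_0^{K\delta}\big(c^2+|v_i|^2\big)\,dt,
$$

where $c>0$ sets the price of time relative to energy.

**Problem 1.** Determine the least cost $J(f)$ of a valid strategy, and design one strategy that attains it without knowing $f$.

**Assumption 2.** The parameters satisfy

$$
c+\sigma\le\min\{\bar v,1/\delta\},\qquad \bar\eta^2\le\tau^2(c+\sigma)\delta,\qquad \alpha\le\min\{\epsilon,1/16\}.
$$

The natural time for crossing $\Omega$ is $1/(c+\sigma)$. The first condition says that the speed limit permits such a crossing and that a measurement is taken during it. The second says that the tolerance is below the standard error of the mean of one crossing's measurements.

Unless stated otherwise, $C$ denotes a positive constant that depends only on $d,s,m,L$ and may change between occurrences.

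## IV. Main Results

### A. Capacity and the optimal cost

We price a sampling intensity $\mu$ by

$$
\Lambda(\mu)=\sigma\Psi(\mu)+c^2\delta\int\mu,
$$

and define the capacity of a closed set $A\subset\Omega$ by the convex program

$$
\operatorname{Cap}(A)=\inf\{\Lambda(\mu):\mu\ge1\text{ on }A\}. \tag{8}
$$

Here $\mu$ ranges over bounded Borel functions that are bounded away from zero. Capacity is monotone, and

$$
c^2\delta|A|\le\operatorname{Cap}(A)\le c^2\delta=\operatorname{Cap}(\Omega). \tag{9}
$$

By (5), $\Lambda(\psi^2)\le\delta\int(2\sigma^2|\nabla\psi|^2+c^2\psi^2)$. Thus (8) is a sampled-data version of the Sobolev capacity.

Put $\rho=\sigma/\bar v$, with $\rho=0$ if $\bar v=\infty$. For $j\ge0$, let

$$
h_j=2^{-j},\qquad r_j=h_j+\rho,\qquad \lambda_j=\tau^2h_j^{-2s-d}\log(1/\alpha),
$$

$$
E_j=\{\eta_f\le h_j^s\},\qquad A_j=E_j^{\,r_j},\qquad \mathcal C(f)=\sum_{j\ge0}\lambda_j\operatorname{Cap}(A_j).
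$$

The sum is finite because $E_j$ is empty when $h_j^s<\epsilon$.

**Theorem 1 (Optimal cost).** *Let Assumptions 1 and 2 hold.*

*(i) Algorithm 1 below is valid, and for every $f\in\mathcal F$ its cost satisfies*

$$
J(f)\le C\,\mathcal C(f)+Cnc\log(2/\epsilon).
$$

*(ii) For every valid strategy and every interior $f$,*

$$
J(f)\ge C^{-1}\mathcal C(f)-nP_0\sigma .
$$

A competing strategy in (ii) may be centralized and tuned to the particular $f$, as long as it remains valid on $\mathcal F$. We prove (i) in Sections IV-B and IV-C, and (ii) in Section IV-D.

### B. Generation of reference models

The algorithm refines dyadic cubes, following the bisect-and-approximate idea of [6]. At stage $j$ some cubes of side $h_j$ are active. Let $U_j$ be their union and put $U_j^+=U_j^{\,r_j}$.

The communication center chooses $\nu$ feasible in (8) for $U_j^+$, with $\Lambda(\nu)\le2\operatorname{Cap}(U_j^+)$. It then forms the reference density

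$$
p=Z^{-1}e_{2r_j}*\nu,\qquad Z=\int\nu\ge h_j^d. \tag{10}
$$

Folding $\mathbb R^d$ onto $\Omega$ does not increase distances, so $\nu\ge1$ on the whole ball $B(x,r_j)$ for $x\in U_j$. With $a_0=\int_{|z|\le1}e_2(z)\,dz$, this and Lemma 1 give

$$
p\ge a_0/Z\ \text{ on }U_j,\qquad Z\Lambda(p)\le2\operatorname{Cap}(U_j^+),\qquad 2\sigma|\nabla\log p|\le\bar v. \tag{11}
$$

For the regression, cut each active cube $Q$ into $q^d$ equal cells. By equivalence of norms, we can fix $q=q(d,m)$ so that any polynomial $P$ of degree at most $m$ oscillates by at most $\frac12\max_Q|P|$ on each cell. Let $\langle P\rangle_\omega$ be the average of $P$ over any given sample points in the cell $\omega$. Considering the cell where $|P|$ is largest, we get

$$
\max_Q|P|\le2\max_\omega|\langle P\rangle_\omega|.
$$

Let $\bar f_Q$ be the polynomial whose cell averages fit the averaged measurements in least squares. Suppose that the averaged noise is at most $h_j^s$ in absolute value in every cell. The polynomial of Assumption 1 then has residuals at most $(L+1)h_j^s$. Since least squares is an orthogonal projection,

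$$
\max_Q|\bar f_Q-f|\le C_0h_j^s,\qquad C_0=L+2q^{d/2}(L+1). \tag{12}
$$

### C. Density tracking control

The swarm needs to have density $p$ only at the sampling instants. We therefore let it diffuse for half a period and then reverse the diffusion.

Set $k_0=\lceil2d/((c+\sigma)\delta)\rceil$ and $T=k_0\delta$, so that $2d\le(c+\sigma)T\le3d$. A *sortie* from a point $x_0$ consists of three legs, each of duration $T$.

1. *Scatter.* If $c\le\sigma$, use $v=0$. Otherwise use (6) with $\theta=T$ and $u=S_Tp/G_T(x_0,\cdot)$.
2. *Gather.* Use (6) with $\theta=T$ and $u=p$.
3. *Hold.* In each sampling period, use $v=0$ in the first half. In the second half, use (6) with $\theta=\delta/2$ and $u=p$.

**Theorem 2 (Tracking).** *Let Assumption 2 hold and let $p$ be given by (10). A sortie from any $x_0$ respects the speed limit and has expected cost at most $24k_0\Lambda(p)$. At the end of each of the $k_0$ periods of its last leg, the robot's density is at least $p/2$.*

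*Proof.* Suppose first that $c>\sigma$. By (2) and Lemma 2, the first leg has speed at most $2\sqrt d/T\le\bar v$ and ends with law $S_Tp$. Its energy is at most $d/T\le c^2T$.

If $c\le\sigma$, then $\sigma T\ge d$. By (2), the first leg ends with a density between $\frac12S_Tp$ and $2S_Tp$.

The other two legs respect the speed limit by (11). Started from $S_Tp$, they produce the law $p$ at each of the stated instants. By (4), their energy is then at most $4\sigma(2k_0+k_0)\Psi(p)$. They are Markov feedback laws, so the actual law of the path is within a factor of two of this one. The total cost is at most $4c^2T+24\sigma k_0\Psi(p)\le24k_0\Lambda(p)$. ∎

**Remark 1.** On its reference trajectory $(p_{\rm r},v_{\rm r})$, the feedback law of [4] reduces to $v_{\rm r}+\sigma\nabla\log p_{\rm r}$. The last two legs have this form, with $p_{\rm r}$ a forward or reversed heat flow. Each robot needs only its own position and the broadcast $p$. Regression and the program (8) remain centralized.

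For a large constant $C_1=C_1(d,s,m,L)$, define

$$
M_j=\big\lceil C_1\tau^2h_j^{-2s}\log(1/\alpha)\big\rceil,\qquad N_j=\Big\lceil\frac{8M_jZ}{a_0k_0(h_j/q)^d}\Big\rceil .
$$

> **Algorithm 1: Deployment by capacity**
>
> Let $j_0$ be the largest $j$ with $h_j^s\ge\bar\eta$. Start at $j=j_0$ with all dyadic cubes of side $h_j$ active. While some cube is active:
>
> 1. The center computes and broadcasts the density (10).
> 2. The robots fly $N_j$ sorties, $n$ at a time. Robots not needed in the last round use $v=0$.
> 3. If some cell received fewer than $M_j$ measurements in this stage, the mission stops and returns $0$.
> 4. For each active $Q$, the center computes $\bar f_Q$ from the first $M_j$ measurements of this stage in each cell.
> 5. If $\min_{x\in Q}\eta(x,\bar f_Q(x))\ge\frac32C_0h_j^s$, it accepts $\bar f=\bar f_Q$ on $Q$. Otherwise the $2^d$ children of $Q$ are active at stage $j+1$.

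*Proof of Theorem 1(i).* Every cube is accepted once $\frac32C_0h_j^s\le\epsilon$. Hence every stage has $h_j^s\ge\epsilon/C$. There are at most $C\log(2/\epsilon)$ stages and $C\epsilon^{-d/s}$ cells in total. Since $h_j^s\le2^s\bar\eta$ for $j\ge j_0$, Assumption 2 gives

$$
\tau^2h_j^{-2s}\ge k_0/C. \tag{13}
$$

We first bound the probability of failure. Fix a cell at stage $j$. Let $Y\in[0,k_0]$ count the measurements that one sortie takes in this cell during its last leg. By Theorem 2 and (11), the conditional mean of $Y$ is at least $4M_j/N_j$.

Simultaneous sorties are conditionally independent, and $e^{-Y/k_0}\le1-Y/(2k_0)$. Successive conditioning therefore gives

$$
\mathbb P\Big(\sum Y<M_j\Big)\le e^{M_j/k_0}e^{-2M_j/k_0}=e^{-M_j/k_0}.
$$

The motion during a stage does not use that stage's measurements. The averaged noise in a cell thus exceeds $h_j^s$ in absolute value with probability at most $2\exp(-M_jh_j^{2s}/(2\tau^2))$.

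By (13), these two probabilities sum to at most $3\alpha^{C_1/C}$, with $C$ independent of $C_1$. Since $\alpha\le\min\{\epsilon,1/16\}$, we can fix $C_1$ so that neither failure occurs in any cell, except on an event of probability at most $\alpha\epsilon^{2+d/s}$.

Outside this event, (12) holds on every active cube. On an accepted cube, $\eta_f\ge\frac32C_0h_j^s-\frac12C_0h_j^s=C_0h_j^s$, so the algorithm is valid. Likewise, a rejected cube contains a point where $\eta_f<2C_0h_j^s$.

Choose an integer $i_0$ with $2^{i_0}\ge1+2\sqrt d$ and $2^{i_0s}\ge2^{s+1}C_0$. Every active cube after the first stage has a rejected parent, and $A_l=\Omega$ for $l\le j_0$. It follows that $U_j^+\subset A_{\max\{j-i_0,0\}}$ at every stage. Hence

$$
\sum_j\lambda_j\operatorname{Cap}(U_j^+)\le C\,\mathcal C(f). \tag{14}
$$

On the exceptional event, (9) bounds this sum by $C\epsilon^{-2-d/s}\lambda_0c^2\delta\le C\epsilon^{-2-d/s}\mathcal C(f)$. Thus (14) holds in expectation.

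Finally, (13) and $Z\ge h_j^d$ show that rounding changes $M_j$ and $N_j$ by bounded factors, so $k_0N_j\le C\lambda_jZ$. Given the past, the expected cost of stage $j$, including idle robots, is at most

$$
24k_0N_j\Lambda(p)+3nc^2T\le C\lambda_j\operatorname{Cap}(U_j^+)+Cnc.
$$

Summing over the stages proves (i). ∎

### D. Optimality of the control law

Fix a strategy and a field with $J(f)<\infty$. Write $J(f)=\mathcal E+c^2\delta N$, where $\mathcal E$ is the expected energy and $N=n\mathbb EK$. The *sampling measure*

$$
\mu(A)=\mathbb E\sum_{i=1}^n\sum_{k=1}^K\mathbf 1_A(X_i(k\delta))
$$

has mass $N$. We first show that $\Psi$ bounds the energy from below. The proof uses semigroup interpolation as in [16]. Related connections between entropy and the cost of steering a diffusion appear in [15], [17], [18].

**Theorem 3 (Energy inequality).** *The sampling measure of any strategy of finite cost has a density with finite entropy. For every constant $\beta>0$,*

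$$
2\sigma\Psi(\mu+\beta)\le\mathcal E+2\sigma n\log(1+P_0N/\beta).
$$

*Proof.* In this proof, $\sum$ runs over $1\le i\le n$ and $0\le k<K$, and $X_i,v_i$ are evaluated at time $k\delta+t$. For $0\le t<\delta$, put $\theta=(\delta-t)/2$ and

$$
\pi_t(y)=\beta+\mathbb E\sum G_\theta(X_i,y).
$$

This function is smooth in $y$, is at least $\beta$, and has mass $\beta+N$. Since $\{k<K\}\in\mathcal G_{k\delta}$, Itô's formula gives, for almost every $t$,

$$
\partial_t\pi_t=\tfrac\sigma2\Delta\pi_t+\mathbb E\sum v_i\cdot\nabla_xG_\theta(X_i,\cdot).
$$

Consequently,

$$
\begin{aligned}
\frac d{dt}H(\pi_t)&=-\tfrac\sigma2I(\pi_t)+\mathbb E\sum v_i\cdot\nabla S_\theta\log\pi_t(X_i)\\
&\le-\tfrac\sigma2I(\pi_t)+\tfrac\sigma2\,\mathbb E\sum S_\theta|\nabla\log\pi_t|^2(X_i)+\tfrac1{2\sigma}\mathbb E\sum|v_i|^2 .
\end{aligned}
$$

The middle expectation equals $\int(\pi_t-\beta)|\nabla\log\pi_t|^2\le I(\pi_t)$. Hence $H(\pi_t)\le H(\pi_0)+\mathcal E/(2\sigma)$.

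As $t\uparrow\delta$, $\pi_t$ converges weakly to $\mu+\beta$. By lower semicontinuity of entropy, $\mu$ has a density and

$$
H(\mu+\beta)\le H(\pi_0)+\mathcal E/(2\sigma).
$$

Let $\nu_0$ and $\nu_1$ be the sums of the robots' initial and final laws. Both have mass $n$, and $\pi_0=S(\mu+\beta+\nu_0-\nu_1)$. Convexity of $H$ gives

$$
H(\pi_0)-H(S(\mu+\beta))\le\int\log(\pi_0/\beta)\,S(\nu_0-\nu_1)\le\int\log(\pi_0/\beta)\,S\nu_0 .
$$

Since $S\nu_0\le nP_0$ and $\int(\pi_0-\beta)=N$, Jensen's inequality bounds the last integral by $n\log(1+P_0N/\beta)$. Adding the two entropy estimates completes the proof. ∎

For a fixed density $p$, take $\mu=Np$ and $\beta=n$, and let $N/n\to\infty$. The theorem says that each measurement asymptotically costs at least $2\sigma\Psi(p)$ in energy. The holding law, started from $p$, spends $4\sigma\Psi(p)$.

From now on, set $\beta=N+nP_0\sigma/(c^2\delta)$ and $\tilde\mu=\mu+\beta$. Theorem 3 yields

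$$
\Lambda(\tilde\mu)\le2J(f)+2nP_0\sigma. \tag{15}
$$

Next we show that a speed limit prevents concentration below the length $\rho$. The first step is a Gaussian bound of Aronson's type [19], which we prove for history-dependent velocities.

**Lemma 3 (Speed limit).** *If $c\le\bar v<\infty$, then $\mu\le C\,e_\rho*\tilde\mu$ almost everywhere.*

*Proof.* Let $\varphi>0$ be continuous and write $w=\sqrt{\sigma\theta}$. The inequality $2|z|/w\le1+|z|^2/w^2$ gives

$$
|\nabla g_\theta|\le w\Delta g_\theta+(d/w)g_\theta .
$$

Let $\theta(t)$ solve $\dot\theta=1+w/\rho$ with $\theta(0)=0$, and put $V=e^{2dw/\rho}S_{\theta(t)}\varphi$. Since $\dot w\ge\sigma/(2w)$,

$$
\partial_tV\ge\sigma\Delta V+\bar v\big(w\Delta V+(d/w)V\big)\ge\sigma\Delta V+\bar v|\nabla V|.
$$

Let $t_*\le\rho^2/\sigma$ be the time at which $w=\rho$. For $t\le t_*$ and any $t'\ge0$, Itô's formula gives

$$
\mathbb E[\varphi(X_i(t'+t))\mid\mathcal G_{t'}]\le e^{2d}S_{\theta(t)}\varphi(X_i(t')). \tag{16}
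$$

At most $n\sigma/(c^2\delta)$ measurements occur before $t_*$. By (16) with $t'=0$, they contribute at most $e^{2d}\beta\int\varphi$ to $\int\varphi\mu$.

For $k\delta\ge t_*$, put $t'=k\delta-t_*$ and $k'=\lfloor t'/\delta\rfloor+1$. Then $k-k'\ge0$ does not depend on $k$, and

$$
0<k'\delta-t'\le t_*,\qquad \{K\ge k\}\subset\{K\ge k'\}\in\mathcal G_{t'}.
$$

Let $\phi=e_\rho*\varphi$. At $t=t_*$, the right side of (16) is at most $C\phi(X_i(t'))$.

Reflection in a convex set does not increase the distance from the starting point. Itô's formula and Gronwall's inequality therefore give $\mathbb E[|X_i(k'\delta)-X_i(t')|^2\mid\mathcal G_{t'}]\le C\rho^2$. As $\phi$ is $(1/\rho)$-log-Lipschitz, Jensen's inequality gives $\phi(X_i(t'))\le C\,\mathbb E[\phi(X_i(k'\delta))\mid\mathcal G_{t'}]$. Hence

$$
\mathbb E[\varphi(X_i(k\delta));K\ge k]\le C\,\mathbb E[\phi(X_i(k'\delta));K\ge k'].
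$$

Summing over $i$ and $k$ yields $\int\varphi\mu\le C\int\varphi\,(e_\rho*\tilde\mu)$. ∎

A single deployment might serve many accuracy levels at once. The next lemma shows that this saves only a constant factor. It is an entropic counterpart of Maz'ya's capacitary inequality and borrows his idea of truncating at geometric levels [20].

**Lemma 4 (Capacitary inequality).** *Let $\nu>0$ have finite entropy, and suppose that $e_{r_j}*\nu\ge\lambda_j$ on $A_j$ for every $j$. Then*

$$
\sum_j\lambda_j\operatorname{Cap}(A_j)\le C\Lambda(\nu).
$$

*Proof.* Put $F(a)=\min\{a,1\}^2$ and $\kappa(a)=F(a)/a=\min\{a,1/a\}$. We need two estimates. The first is

$$
D(F(a),F(b))\le4\big(\kappa(a)+\kappa(b)\big)D(a,b). \tag{17}
$$

It is trivial if $a,b\ge1$. If $a,b\le1$, then

$$
D(a^2,b^2)=4\int_b^a t\log(t/b)\,dt\le4\max\{a,b\}D(a,b).
$$

If $b<1<a$, this case and convexity give

$$
D(1,b^2)\le4D(1,b)\le4\frac{1-b}{a-b}D(a,b)\le\frac4aD(a,b).
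$$

The case $a<1<b$ follows in the same way from convexity in the second argument.

The second estimate concerns $u_j=e_{r_j}*u/\lambda_j$, where $u$ is any positive integrable periodic function:

$$
\sum_je_{r_j}*\kappa(u_j)\le C\quad\text{everywhere}. \tag{18}
$$

The function $\kappa(u_j)$ is at most one and is $(1/r_j)$-log-Lipschitz. Therefore

$$
e_{r_j}*\kappa(u_j)\le e_{r_j}*\sqrt{\kappa(u_j)}\le\sqrt{\kappa(u_j)}\int_{\mathbb R^d} e_{r_j}(z)e^{|z|/(2r_j)}dz=2^d\sqrt{\kappa(u_j)}.
$$

By (1), $u_{j+1}\le4^{-s}u_j$. Hence $\sum_j\sqrt{\kappa(u_j)}\le2/(1-2^{-s})$, which proves (18).

Now take $u_j=e_{r_j}*\nu/\lambda_j$ and $w_j=Su_j$. The function $F(u_j)$ is feasible in (8) for $A_j$. By (18),

$$
\sum_j\lambda_j\int F(u_j)=\int\nu\sum_je_{r_j}*\kappa(u_j)\le C\int\nu .
$$

For the entropy term, let $D_z=D(\nu(\cdot+z),S\nu)$. Jensen's inequality gives $\lambda_jD(u_j(\cdot+z),w_j)\le e_{r_j}*D_z$. Apply (3) with $b=F(w_j)$, and then (17), to obtain

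$$
\lambda_j\Psi(F(u_j))\le4\int_{\mathbb R^d}g(z)\Big[\int D_z\cdot e_{r_j}*\big(\kappa(u_j(\cdot+z))+\kappa(w_j)\big)\Big]dz .
$$

Sum over $j$, using (18) for $u=\nu(\cdot+z)$ and for $u=S\nu$. By the equality case of (3), the sum is at most $C\Psi(\nu)$. ∎

*Proof of Theorem 1(ii).* We may assume $J(f)<\infty$. Fix $y\in E_j$, put $\zeta=5\eta_f(y)$, and take $f'$ from (7). Then $\eta_{f'}(y)\le7\zeta/10$. The event

$$
\{K<\infty,\ |\bar f(y)-f(y)|\le\zeta/5\}
$$

therefore has probability at least $1-\alpha$ under $f$ and at most $\alpha$ under $f'$.

We use the standard change of measure for sequential experiments [21]. The initial positions, Wiener processes and seed have the same law under both fields. By the chain rule, the relative entropy of the two stopped experiments is $\int(f-f')^2\mu/(2\tau^2)$. By data processing, it is at least

$$
(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge\frac12\log\frac1\alpha .
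$$

With $R=5^{1/s}L$, this gives

$$
\mu\big(\Omega\cap B(y,Rh_j)\big)\ge\lambda_jh_j^d/25. \tag{19}
$$

If $h_j\ge\rho$, then (19) directly implies $e_{r_j}*\tilde\mu(y)\ge\lambda_j/C$. If $h_j<\rho$, Lemma 3 and the log-Lipschitz property bound the left side of (19) by $Ch_j^d\,e_\rho*\tilde\mu(y)$. The same conclusion then follows from (1).

Since $e_{r_j}*\tilde\mu$ is $(1/r_j)$-log-Lipschitz, it is at least $\lambda_j/C$ on all of $A_j$. Lemma 4, applied to $C\tilde\mu$, and (15) give $\mathcal C(f)\le C(J(f)+nP_0\sigma)$. ∎

## V. Case Studies

We now evaluate $\mathcal C(f)$ analytically. Under the assumptions of Theorem 1, the results describe the optimal cost up to the additive terms stated there. We write $a\asymp b$ when the ratio lies between two positive constants.

### A. The effect of a speed limit

**Corollary 1.** *Let $\sigma\le\bar v<\infty$ and $\eta_*=\min\eta_f$. Put $J_{\rm u}=c^2\delta\tau^2\eta_*^{-2-d/s}\log(1/\alpha)$. Then*

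$$
C^{-1}(\sigma/\bar v)^dJ_{\rm u}\le\mathcal C(f)\le CJ_{\rm u}.
$$

*Proof.* The last nonempty $A_j$ has $h_j^s\asymp\eta_*$ and volume at least $\rho^d/C$. Both bounds now follow from (9). ∎

The quantity $J_{\rm u}$ is the order of the cost of sampling uniformly to accuracy $\eta_*$. A noisy swarm with a fixed speed limit thus gains at most a bounded factor by adaptation, however small the region of interest is. If the tolerance is constant, every nonempty $A_j$ equals $\Omega$, and the uniform reference density already has the optimal order.

### B. Mapping a contour

Take $\eta(x,u)=\min\{\bar\eta,\epsilon+|u|/2\}$. An estimate within this tolerance has the correct sign wherever $|f|>2\epsilon$. Define

$$
\Phi(r)=c^2\delta r+\sigma r\log(1+\ell/r),\qquad \ell=\frac{c^2\delta}{c+\sigma}.
$$

**Corollary 2.** *Let $s\ge1$ and $f\in C^1(\Omega)$. Suppose that $\Gamma=\{f=0\}$ is nonempty and disjoint from $\partial\Omega$, and that $\nabla f\ne0$ on $\Gamma$. Then, with constants depending only on $d$, $s$ and $f$,*

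$$
\mathcal C(f)\asymp\tau^2\log\frac1\alpha\,\Big[\epsilon^{-2-d/s}\,\Phi\Big(\epsilon^{1/s}+\frac\sigma{\bar v}\Big)+c^2\delta\,\bar\eta^{-2-d/s}\Big]. \tag{20}
$$

*Proof.* Constants in this proof may depend on $f$. The compact hypersurface $\Gamma$ is covered by finitely many Lipschitz graphs over coordinate hyperplanes. We have $|\Gamma^r|\le Cr$ for all $r$, and $|\Gamma^r|\ge r/C$ for $r\le2$. Applying $\max\psi^2\le\int_0^1(\psi^2+2|\psi\psi'|)$ along coordinate lines gives

$$
\int_{\Gamma^r}\psi^2\le Cr\big(\|\psi\|_2^2+\|\psi\|_2\|\nabla\psi\|_2\big). \tag{21}
$$

We first show that $\operatorname{Cap}(\Gamma^r)\ge\Phi(r)/C$ for $r\le2$. Let $\mu$ be feasible, and put $a=\int_{\Gamma^r}\mu\ge r/C$ and $b=\int_{\Gamma^r}S_\delta\mu$. Using (5) and (21) with $\psi=\sqrt{S_\delta\mu}$, we get

$$
b\le Cr\Lambda(\mu)\Big(\frac1{c^2\delta}+\frac1{c\sigma\delta}\Big)=\frac{Cr\Lambda(\mu)}{\sigma\ell}.
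$$

The equality case of (3) and Jensen's inequality give $\Psi(\mu)\ge\int D(\mu,S_\delta\mu)\ge D(a,b)$. Moreover, $D(a,b)\ge a\log(1+t)-tb$ for every $t\ge0$. Taking $t=\ell/r$ yields $\sigma a\log(1+\ell/r)\le C\Lambda(\mu)$. Together with (9), this proves the lower bound.

We next show that $\operatorname{Cap}(\Gamma^r)\le C\Phi(r)$ for all $r>0$. Let $\nu=\exp(-c\operatorname{dist}(\cdot,\Gamma^r)/\sigma)$. Then $\int\nu\le C(r+\min\{1,\sigma/c\})$, and (5) gives

$$
\Lambda(\nu)\le C(c^2\delta r+\sigma\ell).
$$

This suffices if $r\ge\ell$.

If $r<\ell$, put $t=r/\ell$, $\xi=(1-t)\mathbf 1_{\Gamma^r}$ and $\mu=t\nu+\xi$, so that $\mu=1$ on $\Gamma^r$. Apply the tangent inequality for $H$ at $\mu$ and at $tS\nu$, and then use $\log S\nu\ge S\log\nu$. This gives

$$
\Psi(\mu)\le t\Psi(\nu)+\int\xi\,\big[\log(1/t)-S_\delta\log\nu\big].
$$

On $\Gamma^r$ we have $-\sigma S_\delta\log\nu\le c\sqrt{2d\sigma\delta}\le C(\sigma+c^2\delta)$. Hence $\Lambda(\mu)\le C\Phi(r)$.

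It remains to sum over the levels. Those with $h_j^s\ge\bar\eta$ have $A_j=\Omega$ and give the second term of (20). Every level with $h_j^s\ge\epsilon$ has $A_j\supset\Gamma^{r_j}$. If also $h_j^s<\bar\eta$, then $A_j\subset\Gamma^{Cr_j}$, because $|f|\ge\operatorname{dist}(\cdot,\Gamma)/C$ and $s\ge1$. Since $\Phi$ increases and $\Phi(2r)\le2\Phi(r)$, the terms $\lambda_j\Phi(r_j)$ grow geometrically. The last one gives the first term of (20). ∎

To interpret (20), let $\bar v=\infty$, $c\ge\sigma$, $c^2\delta\le\sigma$ and $r=\epsilon^{1/s}$. Its first term, divided by $\tau^2\log(1/\alpha)$, has three regimes.

| Resolution | Order of the cost | Interpretation |
|---|---|---|
| $r\ge\sigma/c$ | $c^2\delta\,\epsilon^{-2-(d-1)/s}$ | Confinement costs no more than time. |
| $c\delta\le r\le\sigma/c$ | $\sigma c\delta\,\epsilon^{-2-d/s}$ | The swarm fills a band of width $\sigma/c$. |
| $r\le c\delta$ | $\sigma\log(1+c\delta/r)\,\epsilon^{-2-(d-1)/s}$ | Robots close in just before measuring. |

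The middle regime has the exponent of uniform sampling, because narrowing the band is too expensive. In the last regime, the exponent of freely placed sensors returns. Being near the contour at one instant costs only a logarithm of the resolution.

## VI. Conclusion and Discussion

We characterized the time-plus-energy cost of field estimation by a Brownian swarm. Under Assumptions 1 and 2, the cost at each interior field is a sum of capacities, up to a constant factor and additive terms linear in the swarm size. Motion noise replaces the volume of the relevant regions by their capacity, and a speed limit thickens them by $\sigma/\bar v$. The loop of regression, reference generation and tracking proposed in [4] attains this cost when its three components are chosen as in Section IV.

The analysis assumes a cube, a constant diffusion coefficient, exactly known positions, and a static field of known smoothness. The constants are not sharp.

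A tolerance that exceeds $\eta_0=\tau\sqrt{(c+\sigma)\delta}$ in places can be capped at $\eta_0$, provided $\epsilon\le\eta_0$. This adds at most $Cc^2\delta\tau^2\eta_0^{-2-d/s}\log(1/\alpha)$ to the upper bound. We do not claim optimality when that term dominates, as it may for very accurate sensors. That regime, time-varying fields and decentralized regression are not resolved here.
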